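\documentclass{article}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,xspace}
\usepackage[numbers,sort&compress,square]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\fhat}{\widehat f}
\newcommand{\muhat}{\widehat\mu}
\newcommand{\calT}{\mathcal T}
\newcommand{\calF}{\mathcal F}
\newcommand{\HARP}{\texttt{HARP}\xspace}
\newcommand{\DAPRO}{\texttt{DAPRO}\xspace}

\title{A Short Proof of Coverage for LLM Evaluation\\ under Hard Resource Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large language model (LLM) can be evaluated by its \emph{time-to-event}, the number of turns that pass before it is jailbroken or solves a task. The \HARP procedure of Feldman and Romano calibrates a lower predictive bound (LPB) on this time without ever overspending a given budget. Their main theorem guarantees coverage in finite samples, although the procedure couples the samples through dependent rounding and through a shared budget. We give a shorter, self-contained proof. Each sample carries one positive martingale, and each random draw moves either one of these or two in opposite directions. Their product is therefore a supermartingale, which accounts for both kinds of dependence. A single Taylor bound, centered at the target miscoverage level, finishes the argument. Under the original assumptions we obtain a smaller correction, with no linear Bernstein term. The square root of the same product proves the companion theorem for upper predictive bounds.
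\end{abstract}

\section{Introduction}
\label{sec:intro}
A conversation with an LLM may run for many turns before anything of interest happens. An evaluator with limited compute must cut some conversations short and reweight the others. If the limit has to hold on every run, a turn given to one conversation is unavailable to the rest, and the decisions to stop become dependent.

\citet{harp} address this problem with \HARP, which processes the samples in groups and selects within each group by pivotal rounding. Proving coverage for it involves three difficulties. First, rounding couples the samples of a group. Second, unspent budget flows to later groups, whose sampling probabilities then depend on earlier outcomes. Third, the inverse-probability weights are controlled only through an average of conditional second moments. The original proof treats these in turn, by cylinder inequalities, a supermartingale over groups, and a one-sided Bernstein bound. Upper predictive bounds (UPBs) involve signed contributions and receive a further argument. We know of no other proof of these guarantees.

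The calibration rule descends from \citet{gui} and \citet{davidov}. The Bernstein form of the correction appears in the analysis of \DAPRO~\citep{dapro}, where the budget holds in expectation. The technique closest to ours is that of \citet{harvey}, who obtain Chernoff bounds for rounding a fixed vector by following a potential that is concave along each rounding step. Inserting their result into the original proof would replace the cylinder inequalities and leave its other stages in place. We use a potential that also covers the sampling of the trajectories and the flow of budget.

\subsection{Our contribution}
We reprove the main result of \citep{harp}, the LPB guarantee in their Theorem~2, for the same algorithm and under the same assumptions.
\begin{itemize}
\item \textbf{One argument for all of the dependence:} Lemma~\ref{lem:product} handles rounding and reflow together. It rests on the inequality $(1+a)(1+b)\le1+a+b$ for $ab\le0$.
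\item \textbf{A shorter calculation with a smaller correction:} Expanding around the target level $\alpha$, instead of the mean, makes Bernstein's inequality unnecessary and removes its linear term. The LPB proof invokes no concentration or negative-dependence theorem.
\item \textbf{Signed updates in one more line:} The inequality $\sqrt{(1+a)(1+b)}\le1+(a+b)/2$ extends the lemma to arbitrary signs. This gives their UPB guarantee, Theorem~3, with the original constant.
\end{itemize}

\section{Background}
\label{sec:background}
This section recalls the setting and algorithm of \citep{harp}. We condition throughout on the pre-trained model, the independent reference data, and the independent random partition of the $N$ calibration samples into groups $I_1,\ldots,I_K$.

\paragraph{Multi-turn evaluation.}
Sample $i$ has a complete trajectory, which determines its prompt $X_i$ and its event time $T_i$. The model supplies predictions $\fhat_\tau(X)\le M$, where $M$ is the largest number of turns allowed. They are nondecreasing in $\tau$ over a finite grid $\calT$, and identically zero at its first point. The loss and miscoverage of a candidate $\tau$ are
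\[
 A_i(\tau)=\ind{T_i<\fhat_\tau(X_i)},\qquad \mu(\tau)=\Prob\{T<\fhat_\tau(X)\},
\]
where $(X,T)$ is a test point. For $\alpha,\delta\in(0,1)$, a selected level $\widehat\tau$ has the PAC guarantee with correction $\Delta$ if
\begin{equation}
 \Prob\{\mu(\widehat\tau)>\alpha+\Delta\}\le\delta. \label{eq:pac}
\end{equation}
We abbreviate $L=\log(1/\delta)$.

\paragraph{Reservations, commitments, and reflow.}
The total budget is required to satisfy $B\ge K(1+\eta)M$ for some $\eta>0$. Sample $i$ has a horizon $d_i\in\{0,\ldots,M\}$ determined by $X_i$. Writing $S_j$ for the number of turns spent on group $j$, the allowance of group $k$ and the commitment probability of $i\in I_k$ are
\begin{equation}
 \kappa_k=B-\sum_{j<k}S_j-(K-k)(1+\eta)M,\qquad
 p_i=\min\Bigl\{p_i^{\rm prop},\ \frac{\kappa_k-M}{|I_k|\,d_i}\Bigr\}, \label{eq:commit}
\end{equation}
with $p_i=1$ if $d_i=0$. The proposal $p_i^{\rm prop}\in(0,1]$ may be any function of $X_i$ and the earlier groups.

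Weighted pivotal rounding~\citep{deville,byrka} turns these probabilities into commitments $\zeta_i\in\{0,1\}$. It starts at $y_i=p_i$. While two coordinates of the group are fractional, it picks such a pair and moves
\[
 (y_i,y_j)\ \longmapsto\ (y_i+\xi/d_i,\ y_j-\xi/d_j).
\]
A fresh coin sets $\xi$ to the largest or the smallest value that keeps both coordinates in $[0,1]$, with probabilities that give $\xi$ mean zero. (If the pair is picked at random, we condition on the seed used to pick it.) A last fractional coordinate is replaced by a Bernoulli$(y_i)$ variable, and $\zeta$ is the final value of $y$. Every coin makes at least one more coordinate integral.

\paragraph{Random acquisition and calibration.}
Only committed samples are run, each for at most $b_i=\min(T_i,d_i)$ turns. Before turn $t$, a private coin lets the sample proceed with probability $P_i(t)\in(0,1]$ and otherwise stops it for good. This probability depends only on the sample's own history and the earlier groups. It equals one in \HARP-C; its formula in \HARP-D plays no role here. Let $Z_i$ indicate that sample $i$ is committed and passes all $b_i$ coins. With or without the depth rule of \citep{harp}, the horizons are long enough that every $A_i(\tau)$ is then observed. The weight, the Horvitz--Thompson estimator, and the selected level are
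\begin{equation}
 \pi_i=p_i\prod_{t=1}^{b_i}P_i(t),\qquad
 \muhat(\tau)=\frac1N\sum_{i=1}^N\frac{Z_iA_i(\tau)}{\pi_i},\qquad
 \widehat\tau=\max\Bigl\{\tau\in\calT:\max_{u\le\tau}\muhat(u)\le\alpha\Bigr\}. \label{eq:calibration}
\end{equation}

\section{Proposed Analysis and Theory}
\label{sec:method}
We state one tail bound for \HARP and then the guarantees. Complete proofs are in Appendices~\ref{app:lpb} and~\ref{app:upb}.

\subsection{One product for rounding and reflow}
As in \citep{harp}, let $U_i$ consist of the complete trajectory of sample $i$ and the independent uniform variables behind its private coins, whether or not they are used. Let $\calF_k$ be generated by the $U_i$ and the rounding coins of the first $k$ groups. In any expression containing both $i$ and $k$, the group of $i$ is $I_k$. Every rounding coin preserves the conditional mean of $y_i$, so
\begin{equation}
 \E[\zeta_i\mid U_i,\calF_{k-1}]=p_i. \label{eq:marginal}
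\end{equation}
Call a contribution $Q_i$ \emph{local} if $Q_i=(1-\zeta_i)Q_i^0+\zeta_iQ_i^1$, where the real variables $Q_i^0,Q_i^1$ are determined by $U_i$ and $\calF_{k-1}$. Call it \emph{increasing} if also $Q_i^1\ge Q_i^0$.

\begin{lemma}[Product bound]\label{lem:product}
Let the trajectories be independent, and let $Q_1,\ldots,Q_N$ be local and bounded below by a constant. Fix $s\ge0$ and put $\phi_i=\E[e^{s(\alpha-Q_i)}\mid\calF_{k-1}]$. If $\prod_i\phi_i\le\varepsilon$ almost surely for a constant $\varepsilon$, then
\[
 \Prob\Bigl\{\frac1N\sum_{i=1}^NQ_i\le\alpha\Bigr\}\le
 \begin{cases}
 \varepsilon,&\text{if every $Q_i$ is increasing},\\
 \sqrt\varepsilon,&\text{in general}.
 \end{cases}
\]
\end{lemma}
Thus increasing contributions obey the Chernoff bound for independent variables, and signed ones obey its square root. See Appendix~\ref{app:product} for the proof.

\subsection{Theoretical coverage and budget guarantees}
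The theorems are numbered as in \citep{harp}. We include the budget guarantee, with its original argument (Appendix~\ref{app:budget}), because it also shows that the weights are well defined.

\begin{theorem}[Deterministic budget control]\label{thm:budget}
If $B\ge K(1+\eta)M$, then on every run all $p_i$ are positive and $\sum_kS_k\le B$.
\end{theorem}

The main theorem is stated in terms of the average conditional second moment
\[
 v(\tau)=\frac1N\sum_{k=1}^K\sum_{i\in I_k}\E\Bigl[\frac{A_i(\tau)}{\pi_i}\Bigm|\calF_{k-1}\Bigr].
\]

\begin{theorem}[LPB PAC bound]\label{thm:lpb}
Let the calibration and test trajectories be i.i.d. Let $v_\star$ be a constant, given the reference data, such that $v(\tau)\le v_\star$ almost surely for each $\tau\in\calT$. Then the level $\widehat\tau$ in~\eqref{eq:calibration} satisfies~\eqref{eq:pac} whenever
\begin{equation}
 \Delta\ge\sqrt{\frac{2(v_\star-\alpha^2)_+L}{N}}. \label{eq:lpbdelta}
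\end{equation}
\end{theorem}
The original statement requires
\[
 \Delta\ge\frac L{3N}+\sqrt{\frac{L^2}{9N^2}+\frac{2(v_\star-\alpha^2)_+L}{N}},
\]
which implies~\eqref{eq:lpbdelta}, so Theorem~\ref{thm:lpb} contains it. The shorter calculation and the smaller correction have the same cause. A contribution with mean above $\alpha+\Delta$ and second moment $v$ has second moment at most $v-\alpha^2-2\alpha\Delta$ about the point $\alpha$. The term $-2\alpha\Delta$ absorbs the Taylor remainder that Bernstein's linear term would otherwise pay for. The proof is in Appendix~\ref{app:lpbproof}.

\paragraph{UPBs follow from the same lemma.}
For UPBs, the miscoverage is $\mu(\tau)=\Prob\{T>\fhat_\tau(X)\}$, and sample $i$ contributes
\begin{equation}
 V_i(\tau)=m_{i0}(\tau)+\sum_{t=1}^{d_i}\frac{R_{it}}{\rho_{it}}\bigl[m_{it}(\tau)-m_{i,t-1}(\tau)\bigr]. \label{eq:aht}
\end{equation}
Here $R_{it}$ indicates that turn $t$ is acquired, $\rho_{it}\in(0,1]$ is a reach weight that is nonincreasing in $t$, and $m_{it}\in[0,1]$ is a running prediction of the loss. Appendix~\ref{app:upb} recalls the construction and proves the following.

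\begin{theorem}[UPB PAC bound for signed updates]\label{thm:upb}
Let the calibration and test trajectories be i.i.d. Let $W\ge1$ be a constant, given the reference data, such that $\rho_{it}\ge1/W$ at every turn that can contribute to~\eqref{eq:aht}. Then the UPB selected by~\eqref{eq:upbselector} satisfies~\eqref{eq:pac} with $\Delta=(2W-1)\sqrt{L/N}$.
\end{theorem}

\section{Discussion}
\label{sec:discussion}
We derived both coverage guarantees of \HARP from one product. Table~\ref{tab:compare} lists the steps this replaces. From \citep{harp} we keep the reduction to a single unsafe candidate, the counterfactual private coins, and the calculation of the mean and range of the UPB contributions.

\begin{table}[ht]\centering\small
\caption{The two proofs, step by step. The first three rows concern the main theorem.}
\label{tab:compare}
\begin{tabularx}{\linewidth}{lXp{0.25\linewidth}}\toprule
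Task & \citet{harp} & This paper\\\midrule
Rounding & Supermartingales for all subsets, cylinder inequalities, expansion of a product over subsets & One product, with $ab\le0$\\[3pt]
Sampling and reflow & Factorization of each group's exponential moment, then a variance-compensated supermartingale & The same product\\[3pt]
LPB correction & Integral-remainder bound, geometric-series bound, optimization in $s$, solution of a quadratic & One Taylor bound at an explicit $s$\\[3pt]
Signed updates & Split by sign, Cauchy--Schwarz, a second subset expansion, Jensen & The square root of the same product\\\bottomrule
\end{tabularx}
\end{table}

The square root in Lemma~\ref{lem:product} cannot be replaced by a higher power, as the two-sample example of \citep{harp} shows. Take equal horizons and $p_1=p_2=1/2$, so that $\zeta_1+\zeta_2=1$, and let $Q_1=\alpha+\zeta_1$ and $Q_2=\alpha+1-\zeta_2$. The event in the lemma has probability $1/2$, while $\phi_1\phi_2\to1/4$ as $s\to\infty$.

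The limitations of the original guarantees remain. The data must be i.i.d., $v_\star$ is a population quantity, and small reach weights can make the UPB correction uninformative. Our gain in the LPB correction lies between $L/(3N)$ and $2L/(3N)$, so it is of lower order for large $N$.

\begin{thebibliography}{99}
\bibitem[Feldman and Romano(2026a)]{harp}
S.~Feldman and Y.~Romano. Dynamic budget allocation for LLM evaluation under hard resource constraints. arXiv:2610.07362, 2026.

\bibitem[Gui et~al.(2024)]{gui}
Y.~Gui, R.~Hore, Z.~Ren, and R.~F. Barber. Conformalized survival analysis with adaptive cut-offs. \emph{Biometrika}, 111(2):459--477, 2024.

\bibitem[Davidov et~al.(2026)]{davidov}
H.~Davidov, S.~Feldman, G.~Freidkin, and Y.~Romano. Calibrated predictive lower bounds on time-to-unsafe-sampling in LLMs. In \emph{AISTATS}, 2026.

\bibitem[Feldman and Romano(2026b)]{dapro}
S.~Feldman and Y.~Romano. Spend where it counts: Dynamic budget allocation for multi-turn LLM evaluation. arXiv:2605.06605, 2026.

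\bibitem[Harvey and Olver(2014)]{harvey}
N.~J.~A. Harvey and N.~Olver. Pipage rounding, pessimistic estimators and matrix concentration. In \emph{SODA}, 2014. arXiv:1307.2274.

\bibitem[Deville and Till\'e(1998)]{deville}
J.-C. Deville and Y.~Till\'e. Unequal probability sampling without replacement through a splitting method. \emph{Biometrika}, 85(1):89--101, 1998.

\bibitem[Byrka et~al.(2017)]{byrka}
J.~Byrka, T.~Pensyl, B.~Rybicki, A.~Srinivasan, and K.~Trinh. An improved approximation for $k$-median and positive correlation in budgeted optimization. \emph{ACM Transactions on Algorithms}, 13(2), 2017.

\bibitem[Ageev and Sviridenko(2004)]{ageev}
A.~A. Ageev and M.~Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. \emph{Journal of Combinatorial Optimization}, 8(3):307--328, 2004.

\bibitem[Gandhi et~al.(2006)]{gandhi}
R.~Gandhi, S.~Khuller, S.~Parthasarathy, and A.~Srinivasan. Dependent rounding and its applications to approximation algorithms. \emph{Journal of the ACM}, 53(3):324--360, 2006.

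\bibitem[Chekuri et~al.(2009)]{chekuri}
C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen. Dependent randomized rounding for matroid polytopes and applications. arXiv:0909.4348, 2009.

\bibitem[Chi et~al.(2022)]{chi}
Z.~Chi, A.~Ramdas, and R.~Wang. Multiple testing under negative dependence. arXiv:2212.09706, 2022.

\bibitem[Finner(1992)]{finner}
H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Annals of Probability}, 20(4):1893--1901, 1992.

\bibitem[Chauvet and Gerber(2020)]{chauvet}
G.~Chauvet and M.~Gerber. Exponential inequalities for sampling designs. arXiv:2006.16600, 2020.

\bibitem[Foster and Hart(2024)]{foster}
D.~P. Foster and S.~Hart. Large deviations inequalities for unequal probability sampling without replacement. arXiv:2411.03955, 2024.

\bibitem[Bennett(1962)]{bennett}
G.~Bennett. Probability inequalities for the sum of independent random variables. \emph{Journal of the American Statistical Association}, 57(297):33--45, 1962.

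\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Maurer(2003)]{maurer}
A.~Maurer. A bound on the deviation probability for sums of non-negative random variables. \emph{Journal of Inequalities in Pure and Applied Mathematics}, 4(1), Article~15, 2003.

\bibitem[Pinelis(2015)]{pinelis}
I.~Pinelis. Optimal binomial, Poisson, and normal left-tail domination for sums of nonnegative random variables. arXiv:1503.06482, 2015.
\end{thebibliography}

\appendix
\section{Additional Related Work}
\label{app:related}
Following a potential along two-coordinate moves goes back to \citet{ageev}. That a product of coordinates drifts downward under such moves is the standard route to negative correlation~\citep{gandhi,chekuri}, and \citet[Section~3.2]{harvey} apply the idea directly to an exponential moment. The rounding step in the increasing case of Lemma~\ref{lem:product} is their observation. We normalize each factor by its conditional mean, so that drawing a trajectory is one more step of the same process and the groups need no separate treatment. The normalized factors are e-values, whose products under negative dependence are studied by \citet{chi}. The square root is a martingale analogue of the generalized H\"older inequality of \citet{finner} in the case where each variable enters two factors. \citet{chauvet} and \citet{foster} obtain tail bounds for sampling from a fixed population by applying additive martingale inequalities.

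Bounding an exponential by a quadratic is classical~\citep{bennett,hoeffding}. Sub-Gaussian lower tails for nonnegative sums are due to Pinelis and Utev and were rediscovered by \citet{maurer}; see \citet{pinelis}. For independent summands, the correction~\eqref{eq:lpbdelta} can also be deduced from the binomial bound in \citep[(2.36)]{pinelis}, and we claim no novelty for it in that case. Our derivation is short and allows the random conditional moments that \HARP produces. The only result from these works used below is Hoeffding's lemma, in the proof of Theorem~\ref{thm:upb}.

\section{Complete Budget and LPB Proofs}
\label{app:lpb}
\subsection{The product bound}
\label{app:product}
\begin{proof}[Proof of Lemma~\ref{lem:product}]
Reveal the randomness one draw at a time: for each group in turn, first its variables $U_i$ and then its rounding coins. There are at most $2N$ draws. Give sample $i$ a positive factor $\Lambda_i$, equal to $1$ until $U_i$ is revealed and afterwards to
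\[
 \Lambda_i=\frac{(1-y_i)\,e^{s(\alpha-Q_i^0)}+y_i\,e^{s(\alpha-Q_i^1)}}{\phi_i},
\]
where $y_i$ is its current rounding coordinate, which starts at $p_i$ and ends at $\zeta_i$.

Revealing $U_i$ changes only $\Lambda_i$. By~\eqref{eq:marginal} the new numerator is $\E[e^{s(\alpha-Q_i)}\mid U_i,\calF_{k-1}]$, and $U_i$ is independent of all earlier draws, so the new $\Lambda_i$ has conditional mean $1$. A rounding coin changes at most two factors, and it preserves their conditional means because $\Lambda_i$ is affine in $y_i$. Hence every draw multiplies $\Lambda=\prod_i\Lambda_i$ by $(1+a)(1+b)$, where the relative changes $a,b>-1$ have mean zero given the earlier draws, and $b=0$ if only one factor changes.

If the $Q_i$ are increasing, each $\Lambda_i$ is nonincreasing in $y_i$. Two coordinates always move in opposite directions, so $ab\le0$. Then $(1+a)(1+b)\le1+a+b$, and $\Lambda$ is a supermartingale. In general $\sqrt{(1+a)(1+b)}\le1+(a+b)/2$, and $\sqrt\Lambda$ is a supermartingale.

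The product starts at $1$ and ends at $e^{s\sum_i(\alpha-Q_i)}/\prod_i\phi_i$, which is at least $1/\varepsilon$ when $\sum_iQ_i\le N\alpha$. Markov's inequality gives both bounds.
\end{proof}

\subsection{The ledger invariant}
\label{app:budget}
\begin{proof}[Proof of Theorem~\ref{thm:budget}]
Suppose $\kappa_k\ge(1+\eta)M$, as holds for $k=1$. Then $p_i>0$ throughout $I_k$. Pair moves preserve $\sum_id_iy_i$, and the last coin raises it by at most $M$. By~\eqref{eq:commit},
\[
 S_k\le\sum_{i\in I_k}d_i\zeta_i\le\sum_{i\in I_k}d_ip_i+M\le\kappa_k.
\]
Hence $\kappa_{k+1}=\kappa_k-S_k+(1+\eta)M\ge(1+\eta)M$, and the induction continues. For $k=K$, the inequality $S_K\le\kappa_K$ says that $\sum_kS_k\le B$.
\end{proof}

\subsection{Concentration and selection for LPBs}
\label{app:lpbproof}
\begin{proof}[Proof of Theorem~\ref{thm:lpb}]
Let $\tau$ be the smallest candidate with $\mu:=\mu(\tau)>\alpha+\Delta$; if there is none, we are done. The event $\mu(\widehat\tau)>\alpha+\Delta$ forces $\widehat\tau\ge\tau$, and so $\muhat(\tau)\le\alpha$. This estimator is the average of $Q_i=Z_iA_i(\tau)/\pi_i$, which is local with $Q_i^1\ge0=Q_i^0$. By Lemma~\ref{lem:product}, it suffices to find $s\ge0$ with $\sum_i\log\phi_i\le-L$.

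Given its trajectory and $\calF_{k-1}$, sample $i$ has $Z_i=1$ with probability $\pi_i$, by~\eqref{eq:marginal}. Thus $\E[Q_i\mid\calF_{k-1}]=\mu$, and the moments $v_i=\E[Q_i^2\mid\calF_{k-1}]$ have average $v(\tau)\le v_\star$. In particular $v_\star\ge\mu^2>\alpha^2$. Set
\[
 \sigma^2=v_\star-\alpha^2,\qquad s=\Delta/\sigma^2.
\]
Since $s(\alpha-Q_i)\le s\alpha$, Taylor's theorem gives
\[
 e^{s(\alpha-Q_i)}\le1+s(\alpha-Q_i)+\tfrac12s^2e^{s\alpha}(\alpha-Q_i)^2.
\]
Take conditional expectations, and use $\log\phi_i\le\phi_i-1$ and $\mu>\alpha+\Delta$:
\[
 \log\phi_i\le-s\Delta+\tfrac12s^2e^{s\alpha}\,(v_i-\alpha^2-2\alpha\Delta).
\]
The last bracket averages over $i$ to at most $\sigma^2-2\alpha\Delta=\sigma^2(1-2s\alpha)\le\sigma^2e^{-s\alpha}$. Therefore
\[
 \frac1N\sum_i\log\phi_i\le-s\Delta+\frac{s^2\sigma^2}2=-\frac{\Delta^2}{2\sigma^2}\le-\frac LN. \qedhere
\]
\end{proof}
The bound $v(\tau)\le v_\star$ was used only at the first unsafe candidate. The proof therefore also covers the restricted moment envelopes of \citep[Appendix~B.5]{harp}.

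\section{Upper Predictive Bounds}
\label{app:upb}
\subsection{Candidate family, acquisition, and selection}
We recall the construction of \citep{harp}. A prediction $\fhat_\tau(X_i)$ is now either infinite or at most $d_i$, and the last candidate is identically infinite. The loss is $A_i(\tau)=\ind{T_i>\fhat_\tau(X_i)}$, which is zero for an infinite prediction. The running prediction $m_{it}(\tau)\in[0,1]$ is a function of the trajectory through turn $t$. It equals $A_i(\tau)$ from the moment the loss is determined, which happens no later than turn $\min(T_i,d_i)$.

A private coin, included in $U_i$, selects a horizon $D_i$. This is $d_i$ with probability $q>0$, and otherwise a value at most $d_i$ determined by $X_i$. The variant without depth has $q=1$. Acquisition runs as in Section~\ref{sec:background} with $D_i$ in place of $d_i$, and both $p_i$ and $P_i(t)$ may depend on $D_i$. With $P_i(u)=1$ for $u>D_i$, the reach weights and the selected level are
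\begin{equation}
 \rho_{it}=\Prob(D_i\ge t\mid X_i)\;p_i\prod_{u=1}^tP_i(u),\qquad
 \widehat\tau=\min\Bigl\{\tau\in\calT:\max_{u\ge\tau}\frac1N\sum_iV_i(u)\le\alpha\Bigr\}. \label{eq:upbselector}
\end{equation}

\subsection{Concentration and selection for signed updates}
Hoeffding's lemma~\citep{hoeffding} states that if $Y$ takes values in an interval of length $h$, then $\E e^{s(\E Y-Y)}\le e^{s^2h^2/8}$ for every real $s$.

\begin{proof}[Proof of Theorem~\ref{thm:upb}]
Let $\tau$ be the largest candidate with $\mu:=\mu(\tau)>\alpha+\Delta$; if there is none, we are done. The event $\mu(\widehat\tau)>\alpha+\Delta$ forces $\widehat\tau\le\tau$, so that the local contributions $V_i=V_i(\tau)$ average to at most $\alpha$. We compute their mean and range as in \citep{harp}.

Condition on the trajectory of sample $i$ and on $\calF_{k-1}$, and let $t\le\min(T_i,d_i)$. Given also $D_i$, the ratio $R_{it}/\rho_{it}$ has mean $\ind{D_i\ge t}/\Prob(D_i\ge t\mid X_i)$, which averages to one over $D_i$. The sum in~\eqref{eq:aht} therefore telescopes in expectation, leaving $A_i(\tau)$. Hence $\E[V_i\mid\calF_{k-1}]=\mu$.

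Let $J$ be the last turn with a nonzero term in~\eqref{eq:aht}, or $0$ if there is none. All turns through $J$ are acquired. With $w_0=1$ and $w_t=1/\rho_{it}$, we have $1=w_0\le\cdots\le w_J\le W$, and summation by parts gives
\[
 V_i=w_Jm_{iJ}-\sum_{t=1}^J(w_t-w_{t-1})\,m_{i,t-1}\ \in\ [1-W,\,W].
\]

Take $Q_i=V_i$, $h=2W-1$, and $s=4\Delta/h^2$. Hoeffding's lemma, applied given $\calF_{k-1}$, yields
\[
 \log\phi_i\le-s\Delta+\frac{s^2h^2}8=-\frac{2\Delta^2}{h^2}=-\frac{2L}N.
\]
Thus $\prod_i\phi_i\le\delta^2$, and the general case of Lemma~\ref{lem:product} bounds the failure probability by $\delta$.
\end{proof}
\end{document}
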